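# Tolerant Tverberg Partitions of Random Gaussian Points

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fix $r\ge3$ and let $d\to\infty$. We study partitions of independent standard Gaussian points in $\mathbb R^d$ into $r$ parts whose convex hulls intersect. Such partitions first appear at $(r-1)(d+1)+1$ points. We prove that $\Theta_r(t\log(2+d/t))$ additional points are necessary and sufficient, with high probability, for a partition that survives the deletion of any $t$ points. In particular, tolerance to one deletion costs only logarithmically many points. We also prove that $(r-1)(d+1)+1$ Gaussian points have $(r/2)^{(r-1)d+o(d)}$ Tverberg partitions with high probability. The main step is to plant a partition with coefficients of comparable size, up to a tiny error, while changing the law of the space of linear dependencies by only $o(1)$ in total variation.

## 1 Introduction

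A theorem about all point sets has to accommodate the worst ones, and a typical set may behave much better. Gaussian samples are a convenient model of a typical set, because their space of linear dependencies is uniformly distributed. White [Wh] used this model to express the probability that a prescribed partition is a Radon partition. He also proposed it as a setting for probabilistic versions of open partition problems, including Larman's problem on partitions with tolerance. We solve the probabilistic tolerance problem, up to constant factors, for every fixed number $r\ge3$ of parts.

A partition $[N]=A_1\cup\dots\cup A_r$ is a *Tverberg partition with tolerance $t$* for $x_1,\dots,x_N\in\mathbb R^d$ if
$$\bigcap_{j=1}^r\operatorname{conv}\{x_i:i\in A_j\setminus S\}\ne\emptyset\qquad\text{whenever }|S|\le t .$$
For $t=0$ we simply say *Tverberg partition*. By Tverberg's theorem [Tv], one exists once $N$ reaches
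$$N_0=(r-1)(d+1)+1,$$
and generic sets with fewer points have none.

Tolerance goes back to Larman [La], for $r=2$ and $t=1$. Soberón and Strausz [SS] showed that $(t+1)(r-1)(d+1)+1$ points always suffice. Better bounds are known for large $t$ [GRR, So, LS]. De Loera and Hogan [DH] studied tolerance for random points whose partition is chosen independently of the points. When the partition may depend on the points, tolerance turns out to be very cheap.

**Theorem 1.1.** *For every $r\ge3$ there are constants $c_r,C_r>0$ with the following property. Let $t=t(d)\ge1$ and $N=N(d)$ be integers, and let $x_1,\dots,x_N$ be independent standard Gaussian points in $\mathbb R^d$. As $d\to\infty$, the probability that they have a Tverberg partition into $r$ parts with tolerance $t$*

1. *tends to $1$ if $N\ge(r-1)(d+1)+C_r\,t\log(2+d/t)$;*
2. *tends to $0$ if $N\le(r-1)(d+1)+c_r\,t\log(2+d/t)$.*

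For $t=1$ the threshold is thus $N_0+\Theta_r(\log d)$, whereas the bound of [SS] is $2N_0-1$. Any tolerance $t=o(d)$ is attained with $(1+o(1))N_0$ points. The same method determines the typical number of Tverberg partitions on the exponential scale.

**Theorem 1.2.** *Fix $r\ge3$. With probability tending to $1$ as $d\to\infty$, the number of Tverberg partitions of $N_0$ independent standard Gaussian points in $\mathbb R^d$ into $r$ parts is $(r/2)^{(r-1)d+o(d)}$.*

Since $(r/2)^{r-1}>(r-1)!$, this is exponentially larger than the number $((r-1)!)^d$ in Sierksma's conjecture. Chan, Kalai, Narayanan, Ter-Saakov and White asked how many Tverberg partitions a generic set can have. Using Gaussian points, they proved a lower bound with this exponential rate for the maximum number of *conic* partitions [CKNTW, Problem 7.4 and Theorem 7.5]. Theorem 1.2 shows that the rate is attained for convex hulls, and by most Gaussian samples.

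In Section 2 we encode partitions by subspaces and prove a geometric inequality for configurations of $r$ rays, which is the main new tool. In Section 3 we use it to show that a planted partition cannot be detected from the linear dependencies. The general strategy of planting and second moments is standard for random constraint satisfaction problems (see [AC]). Section 4 studies the planted partition and proves Theorems 1.1(1) and 1.2. Section 5 proves Theorem 1.1(2).

The assumption $r\ge3$ enters through the inequality $r/2>1$. There are $r^N$ partitions, and requiring positive coefficients costs a factor of about $2^{-N}$. The exponential surplus lets us demand that all coefficients have comparable size. We make no claim for $r=2$.

Throughout, $r\ge3$ is fixed and $s=r-1$. "With high probability" (w.h.p.) refers to $d\to\infty$. The letters $c,C$ denote positive constants that may change between lines. They may depend on $r$ and on the parameter $\gamma$ of Section 3.

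## 2 Tverberg subspaces

We identify a partition with a map $\sigma:[N]\to[r]$, so that $A_j=\sigma^{-1}(j)$. Ordering the parts changes the number of Tverberg partitions only by the factor $r!$. Let $X$ be the matrix with columns $x_1,\dots,x_N$. For $\alpha\in\mathbb R^N$, let $\alpha^j$ agree with $\alpha$ on $A_j$ and vanish elsewhere.

**Definition 2.1.** A vector $\alpha\ge0$ is *admissible* for $\sigma$ if the $r$ sums $\sum_{i\in A_j}\alpha_i$ are equal and positive. Its *Tverberg subspace* is
$$E(\sigma,\alpha)=\Big\{\sum_jc_j\alpha^j:\ \sum_jc_j=0\Big\}.$$
We also put $U_\sigma=\{\alpha\in\mathbb R^N:X\alpha^1=\dots=X\alpha^r\}$.

Dividing an admissible vector by its common sum gives convex coefficients on each part. This proves the following extension of the criterion for Radon partitions in [Wh].

**Lemma 2.2.** *For $S\subseteq[N]$, the following are equivalent:*

1. *the sets $\operatorname{conv}\{x_i:i\in A_j\setminus S\}$ have a common point;*
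2. *$U_\sigma$ contains an admissible vector vanishing on $S$;*
3. *$E(\sigma,\alpha)\subseteq\ker X$ for an admissible $\alpha$ vanishing on $S$.*

*In particular, $\ker X$ determines all Tverberg partitions and their tolerances.*

### 2.1 An inequality for stars

Fix the vertices $v_1,\dots,v_r\in\mathbb R^s$ of a regular simplex, with $\sum_jv_j=0$ and $\frac1r\sum_jv_jv_j^T=I$. Then $|v_j|=\sqrt s$. As in Sarkaria's proof of Tverberg's theorem [Sa], we attach $v_j$ to the $j$-th part. The subspace $E(\sigma,\alpha)$ is the column space of the matrix with rows $\alpha_iv_{\sigma(i)}$. These rows lie on a star of $r$ rays, and we need to control Gaussian integrals over all linear images of this star.

Write $\operatorname{av}$ and $\operatorname{gm}$ for arithmetic and geometric means over $j\in[r]$.

**Definition 2.3.** For an invertible $s\times s$ matrix $\Lambda$, put
$$\ell_j=|\Lambda v_j|,\qquad e_j=\frac{\Lambda v_j}{\ell_j},\qquad G=\sqrt s\,|\det\Lambda|^{1/s},\qquad \theta_j=1-\frac2r+\frac2r\cdot\frac{\ell_j}{\operatorname{av}\ell}.$$
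For a unit vector $e$ and any $w\in\mathbb R^s$, put $y(w)=\frac2\pi\arctan|w|$ and
$$F(e,w)=\frac2\pi\int_0^\infty\!\!\int_0^\infty\exp\Big(-\tfrac12|\xi e-\xi'w|^2-\tfrac12\xi'^2\Big)\,d\xi\,d\xi' .$$

**Proposition 2.4.** *We have $G\le\operatorname{gm}\ell$ and $F\le2$. Moreover, for all $\Lambda$ and $w$,*
$$\operatorname{av}\big(\theta_jF(e_j,w)\big)\le\frac{\operatorname{gm}\theta\cdot\operatorname{gm}\ell}{G}\;e^{-y(w)^2/200}.$$

*Proof.* **Step 1: a determinant identity.** Let $\bar e=\operatorname{av}e_j$ and $K=\operatorname{av}(e_je_j^T)-\bar e\bar e^T$. Put
$$g=-\frac1{2s}\log\det(sK),\qquad A=\log\frac{\operatorname{av}\ell}{\operatorname{gm}\ell}.$$
Then $\det K=r^{-r}\Delta^2$, where $\Delta$ is the determinant with columns $(1,e_j)$. Multiply column $j$ by $\ell_j$, add the other columns to the first, and use $\sum_j\Lambda v_j=0$. This shows that $|\Delta|$ is a constant multiple of $|\det\Lambda|\operatorname{av}\ell/\prod_j\ell_j$. The constant is fixed by the case $\Lambda=I$, where $sK=I$. We obtain
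$$\det(sK)=\frac{G^{2s}(\operatorname{av}\ell)^2}{(\operatorname{gm}\ell)^{2r}},\qquad\text{that is,}\qquad g+\frac As=\log\frac{\operatorname{gm}\ell}{G}.\tag{2.1}$$
Since $\operatorname{tr}K\le1$, we have $g\ge0$. Also $A\ge0$, so $G\le\operatorname{gm}\ell$.

**Step 2: the weights.** Put $z_j=\ell_j/\operatorname{av}\ell-1$. The triangle inequality and $\sum_j\Lambda v_j=0$ give $-1<z_j\le r/2-1$. Let $\phi(z)=z-\log(1+z)$. The derivative of $\phi(z)/s-\phi(2z/r)$ is
$$z\Big(\frac1{s(1+z)}-\frac4{r^2+2rz}\Big),$$
and the bracket is nonnegative for $-1<z\le r/2-1$. Thus $\phi(2z_j/r)\le\phi(z_j)/s$. Averaging, and using $\operatorname{av}z_j=0$, gives $\log\operatorname{gm}\theta\ge-A/s$. By (2.1), it remains to prove
$$\log\Psi\le g-y^2/200,\qquad\text{where }\Psi=\operatorname{av}\big(\theta_jF(e_j,w)\big),\quad y=y(w).\tag{2.2}$$

**Step 3: two bounds on $F$.** Write $w=n\tan\psi$, with $|n|=1$ and $\psi=\pi y/2$. Then $F$ depends on $e$ only through $x=\langle e,n\rangle$. Let $\xi,\xi'$ be absolute values of independent standard Gaussians. Rescaling the second variable of integration, and using the formula for a bivariate Gaussian orthant probability, we get
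$$F(x)=\cos\psi\;\mathbb E\,e^{\xi\xi'x\sin\psi}=\cos\psi\;\frac{1+\frac2\pi\arcsin(x\sin\psi)}{\sqrt{1-x^2\sin^2\psi}}.$$
The first expression shows that $F''\ge0$ and $F''''\ge0$ on $[-1,1]$. Put
$$p=1-\cos\frac{\pi y}2,\qquad q=y-\frac{\sin\pi y}\pi\ge0,\qquad Y=y-\frac q4.$$
Then $F(\pm1)=1\pm y$, $F(0)=1-p$ and $F'(0)=y-q$. Convexity gives
$$F(x)\le1+yx\le2.\tag{2.3}$$
Cubic Hermite interpolation at the nodes $-1,0,0,1$ has an error term that is a nonnegative multiple of $x^2(x^2-1)$. Hence $F(x)\le1-p+(y-q)x+px^2+qx^3$. Since $4x^3\le1+3x$ on $[-1,1]$,
$$F(x)\le1+q/4+Yx-p(1-x^2).\tag{2.4}$$

Let $\bar x=\operatorname{av}\langle e_j,n\rangle$, $\omega=1-\operatorname{av}\langle e_j,n\rangle^2$ and $a=1-2/r\in[\frac13,1)$. As $\sum_j\ell_je_j=0$, (2.3) gives $\operatorname{av}(\ell_jF(e_j,w))\le\operatorname{av}\ell$. (This is an elementary case of the monotonicity of Gaussian area for stationary cones; compare [CM].) Applying (2.4) to the constant part of the weights, we find
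$$\log\Psi\le\Psi-1\le a\,(q/4+Y\bar x-p\omega).\tag{2.5}$$

**Step 4: comparison with $g$.** We have $n^TKn=1-\omega-\bar x^2$, and the compression of $K$ to $n^\perp$ has trace at most $\omega$. By Hadamard's inequality and the AM–GM inequality,
$$\det(sK)\le s(1-\omega-\bar x^2)\Big(\frac{s\omega}{s-1}\Big)^{s-1}.$$
Apply $\log z\le z-1$ to $z=s(1-\omega-\bar x^2)$ and to $z=(1+2ap)s\omega/(s-1)$. This gives
$$2g\ge\bar x^2-2ap\,\omega+\frac{s-1}s\log(1+2ap).$$
Now $\frac{s-1}s=\frac{2a}{1+a}$ and $\bar x^2-2aY\bar x\ge-a^2Y^2$. Together with (2.5), this yields
$$2g-2\log\Psi\ge\frac{2a}{1+a}\Big[\log(1+2ap)-(1+a)\Big(\frac q4+\frac{aY^2}2\Big)\Big].$$
The factor in front is at least $\frac12$. By Lemma 7.1 in the Appendix, the bracket is at least $0.03y^2$. This proves (2.2). ∎

## 3 Random Tverberg subspaces

Besides the inequalities of Hoeffding and Bernstein, we use the following standard facts.

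- **(F1)** A standard Gaussian $p\times q$ matrix with $p\ge q$ has all its singular values within $\sqrt q+x$ of $\sqrt p$, with probability at least $1-2e^{-cx^2}$ [Ve].
- **(F2)** Let $T$ be a finite set of unit vectors with mutual distances at least $\rho$, and let $\xi$ be a standard Gaussian vector. Then $\mu=\mathbb E\max_{v\in T}\langle\xi,v\rangle\ge c\rho\sqrt{\log|T|}$, and the maximum is nonpositive with probability at most $e^{-\mu^2/2}$ [Ve, Le].
- **(F3)** A $1$-Lipschitz function on a product of $r$ unit spheres, each of dimension at least $n$, deviates from its mean by more than $x$ with probability at most $Ce^{-cnx^2}$ [Le].
- **(F4)** An $m$-dimensional subspace of $\mathbb R^n$ meets at most $2\sum_{i<m}\binom{n-1}i$ open orthants. The convex hull of $n$ independent standard Gaussian points in $\mathbb R^d$ misses the origin with probability $2^{1-n}\sum_{i<d}\binom{n-1}i$ [We].
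- **(F5)** Almost surely, no set of fewer than $N_0$ of our Gaussian points has a Tverberg partition into $r$ parts (see [PS]).

Call $\sigma$ *possible* if $\sum_j(d-|A_j|)_+<d$.

**Lemma 3.1.** *Let $X$ be standard Gaussian and $N\le rd$. Almost surely every Tverberg partition is possible, and $\dim U_\sigma=N-sd$ for every possible $\sigma$.*

*Proof.* The linear spans of the parts are independent uniform subspaces of codimensions $(d-|A_j|)_+$. Their intersection therefore has dimension $\big(d-\sum_j(d-|A_j|)_+\big)_+$. The smallest part is linearly independent, so a common point of the convex hulls is nonzero. This proves the first claim. Adding the dimensions $(|A_j|-d)_+$ of the spaces of dependencies within the parts gives the second. ∎

We now define the planted model. Fix a small $\gamma>0$, and let $b>1$ satisfy $be^{-b^2/2}=\gamma e^{-\gamma^2/2}$. Let $h$ be a standard Gaussian variable conditioned to lie in $[\gamma,b]$. Then $\mathbb Eh^2=1$, and the density of $h$ is at most
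$$(1+\eta)\sqrt{2/\pi}\;e^{-x^2/2},\qquad\text{where }\eta\to0\text{ as }\gamma\to0.\tag{3.1}$$
We always assume $\eta\le1$.

Choose all labels $\sigma(i)$ uniformly and all $h_i$ with the law of $h$, independently. Call the sample *regular* if
$$\Big|\frac rN\sum_{i\in A_j}h_i^k-\mathbb Eh^k\Big|\le N^{-1/3}\qquad(j\in[r],\ k=0,1,2).$$
This holds w.h.p. For a regular sample, set
$$\alpha_i=\zeta_{\sigma(i)}h_i,\qquad \zeta_j=\frac{N\,\mathbb Eh}{r\sum_{i\in A_j}h_i}=1+O(N^{-1/3}).$$
The vector $\alpha$ is admissible for $\sigma$.

**Definition 3.2.** In the *planted model*, choose the sample conditioned to be regular, put $E=E(\sigma,\alpha)$, and let
$$X=Z(P_{E^\perp}+\varepsilon P_E),\qquad\varepsilon=e^{-N^{1/4}}.$$
Here $Z$ is an independent standard Gaussian $d\times N$ matrix, and $P$ denotes orthogonal projection.

Write $\mathbb E_0$ for expectation when $X$ is standard Gaussian. Let $f_E$ be the density, relative to that law, of the planted $X$ given $E$. Let $f$ be its average over the planted subspace. Write $f=\sum_\sigma f_\sigma$, where $f_\sigma$ is the contribution of the planted partition $\sigma$.

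**Proposition 3.3.** *Let $\gamma$ be sufficiently small in terms of $r$, and let $sd\le N\le rd$. The total variation distance between the laws of $\ker X$ in the planted and Gaussian models tends to $0$. Moreover,*
$$\sum_\sigma\mathbb E_0f_\sigma^2\le\Big(\frac{2(1+\eta)^2}r\Big)^Ne^{o(N)}.\tag{3.2}$$

The proof occupies the rest of this section. By passing to subsequences, we may assume that $d/N\to\vartheta\le\frac12$.

Take two independent unconditioned samples, marking the second by primes. Let $\mathcal R$ be the event that both are regular. On $\mathcal R$, define
$$W=\Big(\frac1N\sum_i\alpha_i^2v_{\sigma(i)}v_{\sigma(i)}^T\Big)^{-1/2}=I+O(N^{-1/3}),\qquad M_i=\alpha_iWv_{\sigma(i)}.$$
The matrix with rows $M_i/\sqrt N$ has orthonormal columns spanning $E$. The *overlap* of the samples is
$$Q=\frac1N\sum_iM_iM_i'^T,$$
and its singular values are at most $1$. Put
$$\tau=1-\varepsilon^2,\qquad\Sigma=I-\tau^2QQ^T,\qquad D=(\det\Sigma)^{-d/2}.$$
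For centered Gaussian laws with covariances $I-B$ and $I-B'$, where $0\preceq B,B'\prec I$, the inner product of their densities relative to the standard law is $\det(I-BB')^{-1/2}$. Applying this to each row of $X$ gives $\mathbb E_0f_Ef_{E'}=D$. Hence
$$\mathbb E_0f^2=(1+o(1))\,\mathbb E[D;\mathcal R],\qquad\sum_\sigma\mathbb E_0f_\sigma^2=(1+o(1))\,\mathbb E[D;\mathcal R,\ \sigma=\sigma'].\tag{3.3}$$

### 3.1 The case of small overlap

We show that for some $\delta>0$ depending only on $r$,
$$\mathbb E[D;\mathcal R,\ \|Q\|_F\le\delta]\to(1-\vartheta)^{-s^2/2}.\tag{3.4}$$

Let $a_{jl}=\frac1N\sum_{i\in A_j\cap A'_l}h_ih_i'$. These variables have a common mean $\bar a$. Put
$$Q_0=\sum_{j,l}a_{jl}v_jv_l^T=\sum_{j,l}(a_{jl}-\bar a)v_jv_l^T.$$
On $\mathcal R$ we have $Q=\sum a_{jl}\tilde v_j\tilde v_l'^T$, where $\tilde v_j=\zeta_jWv_j=v_j+O(N^{-1/3})$. Both $\sum_j\tilde v_j$ and $\sum_l\tilde v'_l$ are $O(N^{-1/3})$, so
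$$\|Q-Q_0\|_F\le C\Big(N^{-2/3}+N^{-1/3}\max_{j,l}|a_{jl}-\bar a|\Big).\tag{3.5}$$

The matrix $Q_0$ is an average of $N$ independent copies of $h_1h_1'v_{\sigma(1)}v_{\sigma'(1)}^T$. This random matrix is centered, and its $s^2$ entries have identity covariance. By the central limit theorem and (3.5), $\sqrt NQ$ converges in law to a standard Gaussian $s\times s$ matrix $\Xi$. The integrand in (3.4) therefore converges in law to $e^{\vartheta\|\Xi\|_F^2/2}$, whose mean is $(1-\vartheta)^{-s^2/2}$.

It remains to check uniform integrability. By (3.1), the summands of $Q_0$ have subexponential norm bounded in terms of $r$ alone. Apply Bernstein's inequality, with variance $1$, in the directions of a fixed fine net of the unit sphere of $\mathbb R^{s\times s}$. Apply Hoeffding's inequality to the error (3.5). For sufficiently small $\delta=\delta(r)$ and large $N$, we get
$$\mathbb P(\mathcal R,\ \sqrt N\|Q\|_F>x)\le Ce^{-0.4x^2}\qquad(1\le x\le\delta\sqrt N).$$
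Since $d\le N/2$, we also have $D\le e^{0.3N\|Q\|_F^2}$ whenever $\|Q\|_F\le\delta$, provided $\delta$ is small. Uniform integrability and (3.4) follow.

### 3.2 The case of large overlap

We show that for sufficiently small $\gamma$,
$$\mathbb E[D;\mathcal R,\ \|Q\|_F>\delta]\to0.\tag{3.6}$$

On $\mathcal R$, define
$$R=(s\Sigma)^{-1/2},\qquad\Lambda=RW,\qquad w_l=\tau\zeta'_lRQW'v_l.$$
Since $2\tau-\tau^2\ge\tau^2$,
$$\frac1N\sum_i\big|\zeta_{\sigma(i)}h_i\Lambda v_{\sigma(i)}-h_i'w_{\sigma'(i)}\big|^2=\operatorname{tr}\Big(R^2\big(I-(2\tau-\tau^2)QQ^T\big)\Big)\le1.\tag{3.7}$$
Let $G$ be associated with $\Lambda$ as in Definition 2.3. Because $sd\le N$ and $\det\Sigma\le1$,
$$D\le(\det\Sigma)^{-N/(2s)}=G^Ne^{o(N)}.\tag{3.8}$$
We have $\varepsilon^2I\preceq\Sigma\preceq I$. Thus the data $(\Lambda,w_1,\dots,w_r,\zeta)$ have norm $O(1/\varepsilon)$, and $\|\Lambda^{-1}\|=O(1)$. If $\|Q\|_F>\delta$, then the identity $\operatorname{av}(v_lv_l^T)=I$ gives
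$$\max_l|w_l|\ge\frac\delta{2\sqrt s}.\tag{3.9}$$

Divide the space of data into cubes of side $\varepsilon^2$. Only $\varepsilon^{-O(1)}=e^{o(N)}$ cubes are attained on the event in (3.6). In each of them, fix one attained value. Replacing the actual data by this value preserves (3.8) and (3.9), and preserves (3.7) with $1+o(1)$ on the right. All error terms are uniform over the cubes.

Fix a cube. The data are now deterministic, and so are the associated $\ell_j,e_j,\theta_j,G$. Under the unconditioned law, the variables
$$J_i=\theta_{\sigma(i)}\ell_{\sigma(i)}\exp\Big(\tfrac12h_i^2-\tfrac12\big|\zeta_{\sigma(i)}h_i\Lambda v_{\sigma(i)}-h_i'w_{\sigma'(i)}\big|^2\Big)$$
are independent and identically distributed.

We have $\frac13\le\theta_j\le2$ and $|\log\ell_j|=O(N^{1/4})$. Regularity gives $|A_j|=N/r+O(N^{2/3})$ and $\sum_ih_i^2=N+o(N)$. So whenever $\mathcal R$ holds and the data fall in our cube, (3.7) implies
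$$\prod_iJ_i\ge(\operatorname{gm}\theta\cdot\operatorname{gm}\ell)^Ne^{-o(N)}.$$
On the other hand, use (3.1) for both $h_i$ and $h_i'$, and substitute $\xi=\zeta_j\ell_jh_i$. This gives
$$\mathbb EJ_i\le(1+o(1))\frac{(1+\eta)^2}{r^2}\sum_{j,l}\theta_jF(e_j,w_l).$$
By Markov's inequality, (3.8) and Proposition 2.4, the cube contributes at most
$$\Big(\frac{(1+\eta)^2}r\sum_le^{-y(w_l)^2/200}\Big)^Ne^{o(N)}$$
to (3.6). By (3.9), the average over $l$ is bounded by a number less than $1$ that depends only on $r$. For small $\gamma$ the contribution is therefore at most $e^{-cN}$. Summing over the cubes proves (3.6).

To prove (3.2), repeat this argument on the event $\mathcal R\cap\{\sigma=\sigma'\}$, with no restriction on $Q$. In $J_i$, replace $\theta_{\sigma(i)}$ by the indicator of $\sigma(i)=\sigma'(i)$. Then $\prod_iJ_i\ge(\operatorname{gm}\ell)^Ne^{-o(N)}$ on the relevant event, while $F\le2$ gives $\mathbb EJ_i\le(1+o(1))\,2(1+\eta)^2/r$. Since $G\le\operatorname{gm}\ell$, we obtain (3.2) from (3.3) and (3.8).

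### 3.3 Comparison with a uniform subspace

By (3.3), (3.4) and (3.6), $\mathbb E_0f^2\to(1-\vartheta)^{-s^2/2}$. This limit exceeds $1$, but the same excess appears when a uniformly random subspace is planted.

Let $f_*$ be the average of $f_E$ over a uniform $s$-dimensional subspace $E\subseteq\mathbb R^N$. The overlap $Q_*$ of two independent uniform subspaces can be taken to be an $s\times s$ corner of a Haar orthogonal matrix. Thus $\sqrt NQ_*$ converges in law to $\Xi$, and Fatou's lemma gives
$$\liminf\mathbb E_0f_*^2\ge(1-\vartheta)^{-s^2/2}.$$
By orthogonal invariance, $\mathbb E_0f_Ef_*$ does not depend on $E$, so it equals $\mathbb E_0f_*^2$. Consequently,
$$\mathbb E_0(f-f_*)^2=\mathbb E_0f^2-\mathbb E_0f_*^2\to0.$$
Under the density $f_*$, the matrix $X$ has full rank and its law is invariant under right multiplication by $O(N)$. Its kernel is therefore uniform, exactly as in the Gaussian model. This proves Proposition 3.3. ∎

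## 4 Properties of the planted partition

In the next two lemmas we work in the planted model, with $N_0\le N\le(r-\frac12)d$, and condition on the regular sample. For large $d$,
$$\gamma/2\le\alpha_i\le2b,\qquad|A_j|\le\Big(1-\frac1{3r}\Big)d.$$
By (F1), a Gaussian block with $d$ or $d-1$ rows and at most $|A_j|$ columns is w.h.p. *well conditioned*, meaning that its singular values lie between $c\sqrt d$ and $C\sqrt d$.

Let $H=\operatorname{span}(\alpha^1,\dots,\alpha^r)$. Then $E\subset H$, so $X=Z$ on $H^\perp$. Moreover $H^\perp=\bigoplus_jL_j$, where $L_j=\{\beta\in\mathbb R^{A_j}:\beta\perp\alpha^j\}$.

### 4.1 Removing the planting error

**Lemma 4.1.** *With high probability, $U_\sigma$ contains an admissible vector $\hat\alpha$ with $\|\hat\alpha-\alpha\|_\infty\le\gamma/4$.*

*Proof.* Let $\mu=N\,\mathbb Eh/r$ be the common sum of the parts of $\alpha$. We look for
$$\hat\alpha^j=\big(1-\langle\beta^j,\mathbf 1\rangle/\mu\big)\alpha^j+\beta^j,\qquad\beta^j\in L_j,$$
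which has the same sums. With $z_j=Xα^j$, the equations to be solved are
$$\Big(Z\beta^j-\frac{\langle\beta^j,\mathbf 1\rangle}\mu z_j\Big)-\Big(Z\beta^r-\frac{\langle\beta^r,\mathbf 1\rangle}\mu z_r\Big)=z_r-z_j\qquad(j<r).\tag{4.1}$$
The vector $P_{E^\perp}\alpha^j$ lies in $H$ and does not depend on $j$. Its image $z$ under $Z$ is independent of $Z|_{H^\perp}$. With high probability $|z|=O(N)$ and $z_j=z+O(\varepsilon N)$.

Since $\varepsilon$ is smaller than every negative power of $N$, it suffices to prove the following claim: with every $z_j$ replaced by $z$, the linear map on the left of (4.1) has w.h.p. a right inverse of norm $N^{O(1)}$. We will twice use the fact that a matrix with $k$ rows, each at distance at least $\rho$ from the span of the others, has a right inverse of norm at most $\sqrt k/\rho$.

Condition on $z$, and rotate $\mathbb R^d$ so that $z$ lies on the first axis. The last $d-1$ coordinates then involve only independent Gaussian maps $Z_j:L_j\to\mathbb R^{d-1}$, which are w.h.p. well conditioned. Their images are independent uniform subspaces of codimensions $d-|A_j|$. We may realize these images as the kernels of independent Gaussian matrices $\Gamma_j$.

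Stacking the $\Gamma_j$ gives a Gaussian matrix with $rd-N\le d-r$ rows and $d-1$ columns. With high probability each row is at distance at least $d^{-2}$ from the span of the others. Given $u_1,\dots,u_r\in\mathbb R^{d-1}$, we can therefore solve $\Gamma_jx=-\Gamma_ju_j$ for all $j$, and then solve $Z_j\beta^j=u_j+x$. The norm of the solution is at most $N^{O(1)}\max|u_j|$. This handles the last $d-1$ coordinates.

The space of vectors $\beta$ with $Z_1\beta^1=\dots=Z_r\beta^r$ has dimension $N-sd-1\ge s$. Since the blocks are well conditioned, its elements satisfy $|\beta^j|\ge c|\beta|$ for all $j$. Fix an $s$-dimensional subspace of it. On this subspace, the first coordinates of the $r$ expressions in parentheses in (4.1) are independent Gaussian linear functionals, with some means and with covariances at least $c^2I$.

Conditioned on the last functional, the $s$ differences are independent. With high probability each is at distance at least $1/N$ from the span of the others. We can thus correct the first coordinates at polynomial cost without changing the others. This proves the claim. ∎

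### 4.2 Deleting points

The next argument follows the construction of dual certificates in compressed sensing [CT, BDDW]. Only the block structure needs additional care.

**Lemma 4.2.** *There are constants $c_0,C_0>0$ such that the following holds w.h.p. if $1\le t\le c_0d$ and*
$$m:=N-sd-2r\ge C_0\,t\log(eN/t).$$
*For every $S$ with $|S|\le t$ and every $u\in[-3b,3b]^S$, there is $\beta\in U_\sigma$ with sum zero on each part, with $\beta_S=u$, and with $|\beta_i|\le\gamma/4$ for $i\notin S$.*

*Proof.* Let $L'_j=L_j\cap\mathbf 1^\perp$ and $U=U_\sigma\cap\bigoplus_jL_j'$. Almost surely $\dim U=m$, and the law of $U$ is invariant under independent rotations of the spaces $L'_j$. As before, w.h.p. every $\beta\in U$ satisfies $|\beta^j|\ge c|\beta|$. In that case
$$c^2m\le\operatorname{tr}(P_UP_{L'_j})\le m\qquad(j\in[r]).\tag{4.2}$$

Put $k=\lceil Bt\rceil$, where $B\ge1$ will be chosen below. We claim that w.h.p.
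$$c_1\sqrt{m/N}\,|\lambda|\le|P_U\lambda|\le C_1\sqrt{m/N}\,|\lambda|\tag{4.3}$$
for all $\lambda$ with at most $2k$ nonzero entries, where $c_1,C_1$ do not depend on $B$.

By regularity, the variance of the entries of $\alpha$ on each part is bounded below. So the span of $\alpha^j$ and $\mathbf 1^j$ has an orthonormal basis with entries $O(N^{-1/2})$. If $c_0$ is small in terms of $B$, the projection $\tilde\lambda$ of a $2k$-sparse unit vector $\lambda$ onto $\bigoplus L'_j$ therefore has length at least $\frac12$.

Fix $U$ satisfying (4.2), and apply independent uniform rotations to the blocks. Then $|P_U\lambda|$ takes the law of $\big|P_U\sum_j|\tilde\lambda^j|\,n_j\big|$, where the $n_j$ are independent uniform unit vectors in $L'_j$. This is a $1$-Lipschitz function of the $n_j$. Its mean square is
$$\sum_j|\tilde\lambda^j|^2\,\frac{\operatorname{tr}(P_UP_{L'_j})}{\dim L'_j}=\Theta(m/N).$$
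By (F3), it lies between two constant multiples of $\sqrt{m/N}$, except with probability $Ce^{-cm}$.

Take nets of small constant mesh in the unit spheres of all coordinate subspaces of dimension $2k$. Together they have at most $e^{Ck\log(eN/k)}$ points. If $C_0$ is large in terms of $B$, a union bound gives the estimate on all these points w.h.p. Approximation by net points then gives first the upper and then the lower bound in (4.3).

Now let $\lambda\perp U$. Divide the complement of $S$ into consecutive blocks $T_1,T_2,\dots$ of size $k$ (the last may be smaller), in decreasing order of $|\lambda_i|$. Since $P_U\lambda=0$, (4.3) gives
$$c_1|\lambda_{S\cup T_1}|\le C_1\sum_{l\ge2}|\lambda_{T_l}|\le\frac{C_1}{\sqrt k}\|\lambda_{S^c}\|_1.$$
For a sufficiently large constant $B$, it follows that
$$|\langle\lambda_S,u\rangle|\le3b\sqrt t\,|\lambda_S|\le\frac\gamma4\|\lambda_{S^c}\|_1.$$
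If the box $\{\beta:\beta_S=u,\ \|\beta_{S^c}\|_\infty\le\gamma/4\}$ missed $U$, strict separation would give $\lambda\perp U$ with $\langle\lambda_S,u\rangle+\frac\gamma4\|\lambda_{S^c}\|_1<0$. This is a contradiction. ∎

*Proof of Theorem 1.1(1).* Fix $\gamma$ as in Proposition 3.3. Adding points preserves tolerance, so it is enough to treat one sufficient value of $N$.

Suppose first that $t\le cd$ for a sufficiently small constant $c$. Take $N=sd+2r+\lceil Ct\log(2+d/t)\rceil$, with $C$ large enough for Lemma 4.2 and then $c$ small enough that $N\le(r-\frac12)d$. Let $\hat\alpha$ be given by Lemma 4.1. For each $S$ with $|S|\le t$, apply Lemma 4.2 with $u=-\hat\alpha_S$. The vector $\hat\alpha+\beta$ is admissible, belongs to $U_\sigma$, and vanishes on $S$. So the planted partition has tolerance $t$ w.h.p. By Lemma 2.2 and Proposition 3.3, Gaussian points have a partition with tolerance $t$ w.h.p.

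If $t>cd$, take $r$ fixed parts of size $n=\lceil Ct\rceil$. By (F4), the probability that deleting $t$ points removes the origin from the convex hull of some part is at most
$$r\binom nt2^{t+1-n}\sum_{i<d}\binom ni.$$
This tends to $0$ for a large enough constant $C$. ∎

### 4.3 How many Tverberg partitions are there?

*Proof of Theorem 1.2.* Let $N=N_0$, and let $\nu(X)$ be the number of ordered Tverberg partitions.

By (F5) and Lemma 3.1, almost surely each Tverberg partition $\sigma$ is possible, and $U_\sigma$ has dimension $r$ and meets the open positive orthant. For fixed $\sigma$, the law of $U_\sigma$ is invariant under sign changes of coordinates. Hence (F4) gives
$$\mathbb E_0\nu\le2N^{r-1}(r/2)^N.$$
Markov's inequality gives the upper bound.

For the lower bound, put $\nu_0=(r/2)^N(1+\eta)^{-3N}$. By Lemma 4.1, the planted partition is w.h.p. a Tverberg partition. By Cauchy–Schwarz, the planted probability of $\nu\le\nu_0$ is therefore at most
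$$o(1)+\sum_\sigma\mathbb E_0\big[f_\sigma\mathbf 1_{\{\sigma\text{ is Tverberg}\}}\mathbf 1_{\{\nu\le\nu_0\}}\big]\le o(1)+\Big(\nu_0\sum_\sigma\mathbb E_0f_\sigma^2\Big)^{1/2}.$$
This tends to $0$ by (3.2). The event $\nu\le\nu_0$ depends only on $\ker X$, so its Gaussian probability also tends to $0$. Since $\eta$ can be made arbitrarily small, the theorem follows. ∎

## 5 When tolerance is impossible

The scale $t\log(n/t)$ is familiar from the neighborliness of random polytopes [DT]. To rule out all $r^N$ partitions at once, we need a failure probability $e^{-Kn}$ with $K$ arbitrarily large.

**Lemma 5.1.** *For every $K>0$ there is $\kappa>0$ such that the following holds for large $n$. Suppose that $1\le t\le\kappa n$ and $2\le m\le\kappa t\log(n/t)$. Let $U$ be a uniform $m$-dimensional subspace of $\mathbb R^n$. With probability at least $1-e^{-Kn}$, there is a set $S$ with $|S|\le t$ on which no nonzero nonnegative vector of $U$ vanishes.*

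*Proof.* We begin with an anti-concentration bound, whose argument is taken from [CCK]. If $T$ is a finite set of unit vectors and $y$ is a standard Gaussian vector, then
$$\mathbb P\Big(0\le\min_{v\in T}\langle y,v\rangle\le\delta\Big)\le\delta.\tag{5.1}$$
Indeed, write $y=xv+y^\perp$ with $y^\perp\perp v$. The minimum is attained at $v$ exactly when $\langle y^\perp,v'\rangle\ge x(1-\langle v,v'\rangle)$ for all $v'\in T$. The probability $p_v(x)$ of this event is nonincreasing in $x$. The minimizer is almost surely unique, so integrating over $x\le0$ gives $\sum_vp_v(0)\le2$. Integrating over $[0,\delta]$ now gives (5.1).

Realize $U$ as the column space of a Gaussian matrix $Y$ with rows $y_1,\dots,y_n\in\mathbb R^m$. The cone
$$\mathcal C=\{v:\langle y_i,v\rangle\ge0\text{ for all }i\}$$
is almost surely pointed. If $\mathcal C=\{0\}$, the conclusion holds. Otherwise $\mathcal C$ is generated by its extreme unit vectors. Each of these is determined, up to sign, by $m-1$ rows orthogonal to it.

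We choose a large constant $M$ and a small constant $\delta$ in terms of $K$, and afterwards choose $\kappa$ small. Put
$$q=\lfloor\sqrt{n/m}\rfloor,\qquad\rho=M/\sqrt{\log q}.$$
The hypotheses give $n/m\ge\sqrt{n/t}$ and $\log q\ge\frac15\log(n/t)$. Select extreme unit vectors greedily, with mutual distances at least $\rho$, until either $q$ have been chosen or no further choice is possible. Call the resulting set $T$.

The set $T$ has a description consisting of at most $q$ sets of $m-1$ row indices, each with a sign. For small $\kappa$ there are at most $q\big(2\binom n{m-1}\big)^q\le e^n$ descriptions. Each description leaves at least $n-qm\ge n/2$ rows unused, and these rows are independent of the vectors it describes. We discard three events, using union bounds over descriptions for the first two.

- $|T|=q$. All unused rows are nonnegative on $T$, so by (F2) this has probability at most $e^ne^{-cM^2n}$.
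- At least $n/4$ unused rows satisfy $\min_{v\in T}\langle y_i,v\rangle\in[0,\delta]$. By (5.1), this has probability at most $e^n2^n\delta^{n/4}$.
- $\|Y\|>M\sqrt n$. By (F1), this has probability at most $2e^{-c(M-2)^2n}$.

For suitable $M$ and $\delta$, the total is at most $e^{-Kn}$.

Outside these events, every extreme unit vector is within $\rho$ of $T$. There is also a set $I$ of at least $n/4$ rows with $\min_{v\in T}\langle y_i,v\rangle>\delta$. Choose $i_1,\dots,i_t$ independently and uniformly from $I$, and put $\bar y=y_{i_1}+\dots+y_{i_t}$. Averaging over this choice,
$$\mathbb E|\bar y|^2\le\frac{t\|Y\|_F^2+t^2\|Y\|^2}{|I|}\le4M^2(tm+t^2).$$
Fix a choice for which $|\bar y|^2$ satisfies this bound. Every extreme unit vector $v$ then satisfies
$$\langle\bar y,v\rangle\ge t\big(\delta-2M\rho\sqrt{1+m/t}\big).$$
This is positive for small $\kappa$, because
$$\rho^2(1+m/t)\le5M^2\Big(\frac1{\log(1/\kappa)}+\kappa\Big).$$
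So $\bar y$ is strictly positive on $\mathcal C\setminus\{0\}$, and $S=\{i_1,\dots,i_t\}$ has the required property. ∎

*Proof of Theorem 1.1(2).* Write $N=s(d+1)+k$, where $k\le c_rt\log(2+d/t)$. If $k\le t$, deleting $t$ points leaves fewer than $N_0$, and (F5) applies.

Otherwise $\log(2+d/t)>1/c_r$. By taking $c_r$ small, we can make both $t/d$ and $k/d$ as small as we wish. In particular $N\le rd$, and by Lemma 3.1 we need only consider possible partitions.

Fix a possible $\sigma$, and let its largest part have size $n\ge N/r$. The coordinate projection of $U_\sigma$ onto this part has dimension at most $m=N-sd=s+k\le rk$, and its law is invariant under $O(n)$. It can therefore be coupled to lie in a uniform $m$-dimensional subspace of $\mathbb R^n$.

If $\sigma$ has tolerance $t$, then by Lemma 2.2 this subspace contains a nonzero nonnegative vector vanishing on any prescribed set of at most $t$ coordinates. For small $c_r$, Lemma 5.1 applies with $K=r\log(2r)$, and bounds the probability of this event by $(2r)^{-N}$. The sum over all partitions is at most $2^{-N}$. ∎

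## 6 Open problems

Theorem 1.1 determines the threshold only up to constant factors.

**Question 6.1.** For fixed $r\ge3$ and $t=1$, is there a sharp threshold at $N=N_0+(\kappa_r+o(1))\log d$ for some constant $\kappa_r$?

The existence proof does not give an efficient way to find the partition.

**Question 6.2.** For fixed $r\ge3$, can a partition with tolerance $1$ be found in polynomial time, with high probability, among $N_0+O(\log d)$ Gaussian points?

Our proofs also rely on the orthogonal invariance of the space of dependencies.

**Question 6.3.** Do Theorems 1.1 and 1.2 hold for independent uniform points in a cube, or in an arbitrary convex body?

## 7 Appendix: an elementary inequality

**Lemma 7.1.** *Let $0\le y\le1$ and $\frac13\le a\le1$. Put $p=1-\cos(\pi y/2)$, $q=y-\sin(\pi y)/\pi$ and $Y=y-q/4$. Then*
$$\log(1+2ap)-(1+a)\Big(\frac q4+\frac{aY^2}2\Big)\ge0.03\,y^2.$$

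*Proof.* The left side is concave in $a$, so it suffices to check $a=1$ and $a=\frac13$. Let $z=y^2$. Concavity of the sine gives $p=2\sin^2(\pi y/4)\ge z$. We also have $\sin\pi y\ge\pi y(1-y)$. For $y\le\frac12$ this follows from $\sin x\ge x-x^3/6$, and the remaining case follows by symmetry. Hence $0\le q\le z$, and
$$\frac q2+Y^2=z+\frac q2(1-y)+\frac{q^2}{16}\le z\Big(\frac{17}{16}+\frac7{16}(1-z)\Big).\tag{7.1}$$
For $u>0$, the function $z\mapsto\log(1+uz)/z=\int_0^u(1+xz)^{-1}dx$ is convex. Its tangent at $z=1$ gives
$$\log(1+uz)\ge z\Big(\log(1+u)+\Big(\log(1+u)-\frac u{1+u}\Big)(1-z)\Big).\tag{7.2}$$

For $a=1$, use (7.1) and (7.2) with $u=2$. The expression in the lemma is at least
$$z\Big(\log3-\frac{17}{16}+\Big(\log3-\frac23-\frac7{16}\Big)(1-z)\Big)\ge(0.036-0.006)\,z.$$

For $a=\frac13$, the subtracted term equals $\frac29(\frac q2+Y^2)+\frac29q$. By (7.1), this is at most $z\big(\frac{11}{24}+\frac7{72}(1-z)\big)$. By (7.2) with $u=\frac23$, the logarithm is at least $z\big(0.51+0.11(1-z)\big)$. The difference is at least $0.05z$. ∎
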